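# Uniform Box-Constrained Recovery of Binary Signals of Linear Sparsity Needs Almost All Rows of a Random Circulant Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rows of a large biased random circulant $N\times N$ matrix are needed for box-constrained basis pursuit or least squares to recover all $s$-sparse binary signals at once. Suppose the generator has independent centered entries with equal variance and bounded third moments. We show that, for every bias and every prescribed set of $M$ rows, success with constant probability requires
$$N-M\le N^{1-s/N}(\log N)^{35}.$$
At linear sparsity, therefore, only a polynomially small fraction of the rows can be dropped. For Gaussian generators and small fixed $\rho=s/N$, the loss $\rho$ in the exponent is optimal up to a factor $O(\log(1/\rho))$. For Gaussian generators and $4\le s\le N/2$, we also exhibit a fixed $s$-sparse signal whose recovery fails with probability at least $N^{-70N/s}$ as soon as one row is missing.

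## 1 Introduction

Compressed sensing recovers a structured vector $x_0\in\mathbb R^N$ from $M<N$ linear measurements $y=Ax_0$. We consider sparse vectors with entries in $\{0,1\}$. For these it pays to use a *biased* matrix, whose entries have nonzero mean. Flinth and Keiper [7] showed that for such matrices with independent entries, least squares over the box $[0,1]^N$ already recovers $x_0$, and that signals with few zeros are as easy as signals with few ones.

Keiper [10] extended this to partial random circulant matrices. A fixed signal with $s$ ones is recovered from about $\min(s,N-s)\log N$ rows. Her experiments suggest that about $N/2$ rows suffice at every sparsity, as for independent entries.

In applications one matrix is drawn and then used for all signals. With independent entries, such a *uniform* guarantee holds for $s=\rho N$ with $M=O(\rho\log(e/\rho))N$ rows. It is natural to ask whether the results of [10] can be improved to a guarantee of this kind. We show that they cannot. For every fixed $\rho>0$, even $M=N-N^{1-\rho/2}$ rows are too few when $N$ is large.

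### 1.1 Preliminaries

Vectors are indexed by $\mathbb Z_N$. We write $\mathbb 1_S$ for the indicator of $S$, $\mathbb 1$ for the all-ones vector or matrix, and $\|x\|_0$ for the number of nonzero entries of $x$. Norms on $\mathbb C^N$ are normalized: $\|w\|_p^p=\frac1N\sum_t|w_t|^p$. The characters $\chi_\xi(t)=e^{2\pi i\xi t/N}$ are then orthonormal, and $w=\sum_\xi\hat w(\xi)\chi_\xi$.

We put $\mathcal F=\{\xi\in\mathbb Z:0<\xi<N/2\}$. The *real frequencies* are $0$ and, for even $N$, $N/2$. Throughout, $\ell=\log N$ and $N$ is sufficiently large. The constants in $\lesssim$ and $O(\cdot)$ depend at most on the parameter $\beta$ in (1) below.

### 1.2 Uniform Reconstruction of Binary Signals

We consider the two programs of [10]:
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y,\ x\in[0,1]^N,\tag{BP}$$
$$\min\|Ax-y\|_2\quad\text{subject to}\quad x\in[0,1]^N.\tag{LS}$$
A program *recovers* $x_0$ if $x_0$ is its unique solution for $y=Ax_0$. We use the following form of the null space conditions in [7].

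**Proposition 1.1.**

i) *Let $0\ne w\in\ker A$ with $\sum_tw_t\le0$, and let $S=\{t:w_t<0\}$. Then neither program recovers $\mathbb 1_S$.*

ii) *Suppose every nonzero $w\in\ker A$ has more than $s$ negative entries. Then both programs recover every binary signal with at most $s$ ones or at most $s$ zeros.*

*Proof.* i) For small $a>0$, the point $\mathbb 1_S+aw$ lies in the box, has the same measurements as $\mathbb 1_S$, and has no larger $\ell_1$-norm.

ii) Let $x$ lie in the box with $Ax=A\mathbb 1_S$, and put $w=x-\mathbb 1_S$. Then $w$ can be negative only on $S$, and $-w$ only off $S$. Hence $w=0$. ∎

### 1.3 Biased Circulant Matrices

Let $b=(b_t)_{t\in\mathbb Z_N}$ have independent real entries with
$$\mathbb Eb_t=0,\qquad \mathbb Eb_t^2=\sigma^2>0,\qquad \mathbb E|b_t|^3\le\beta\sigma^3.\tag{1}$$
This includes the sub-Gaussian generators of [10], in particular Rademacher and Gaussian ones. For $\mu\in\mathbb R$, let $B$ be the circulant matrix with entries $B_{k,j}=\mu+b_{j-k}$. For a fixed set $\Theta\subset\mathbb Z_N$ of size $M<N$, the measurement matrix
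$$A=B_\Theta\in\mathbb R^{M,N}\tag{2}$$
consists of the rows of $B$ indexed by $\Theta$.

**Theorem 1.2 (Simplified version of Theorem 1.4 of [10]).** *Let $\mu>0$, let $b$ be sub-Gaussian, and fix a binary signal with $s$ ones, $0<s<N$. Both programs recover it with probability at least $1-\varepsilon$ if*
$$M\ge C\min(s,N-s)\log(N/\varepsilon),$$
*where $C$ depends on $\mu$, $\sigma$ and the sub-Gaussian norm.*

For independent $0/1$ entries, Kueng and Jung [12] proved uniform recovery of nonnegative $s$-sparse vectors from $O(s\log(eN/s))$ measurements.

For centered partial circulant matrices, Krahmer, Mendelson and Rauhut [11] proved uniform $\ell_1$-recovery from $O(s\log^2s\log^2N)$ rows, and Huang, Pang and Xu [9] removed one factor $\log N$. For random $\Theta$, Mendelson, Rauhut and Ward [13] reached $O(s\log(eN/s))$ when $s\lesssim\sqrt{N/\log N}$. They left open whether additional logarithms are needed for larger $s$. None of these circulant bounds gives $M<N$ at linear sparsity.

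### 1.4 Main Result

We measure the number of missing rows by $\alpha\in(0,1]$, defined by
$$N-M=N^{1-\alpha}.$$

**Theorem 1.3.** *There are constants $c,C,N_0>0$, depending only on $\beta$, with the following property. Let $N\ge N_0$, and let $A$ be given by (1) and (2), with arbitrary $\mu$ and $\Theta$.*

i) *With probability at least $1-C/\log N$, there is a binary signal $x_0$ with*
$$\|x_0\|_0\le\Big(\alpha+35\,\frac{\log\log N}{\log N}\Big)N\tag{3}$$
*that neither (BP) nor (LS) recovers.*

ii) *Let $b$ be Gaussian and $N-M\le N/\log^4N$. With probability at least $1-C/\log N$, both programs recover every binary signal $x_0$ with*
$$\min(\|x_0\|_0,N-\|x_0\|_0)\le\frac{c\,\alpha}{\log(e/\alpha)}\,N.$$

iii) *Let $b$ be Gaussian and $4\le s\le N/2$. With probability at least $N^{-70N/s}$, neither program recovers the fixed signal $\mathbb 1_{\{1,\dots,s\}}$.*

By Part i), recovering all $s$-sparse binary signals with probability above $C/\log N$ forces
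$$N-M\le N^{1-s/N}(\log N)^{35}.$$
For Gaussian generators and $s=\rho N$, with $\rho$ fixed and small, Parts i) and ii) place the number of rows that may be dropped between
$$N^{1-C'\rho\log(1/\rho)}\qquad\text{and}\qquad N^{1-\rho+o(1)},$$
where $C'$ is absolute. In particular, for Gaussian generators, uniform recovery at some linear sparsity holds with high probability if and only if $\alpha$ stays bounded away from zero.

For $M\le N/2$, Part i) gives a failing signal with $O(N\log\log N/\log N)$ ones. So a uniform version of Theorem 1.2 that covers all $s$ can improve the factor $\log N$ by at most $O(\log\log N)$ at this sparsity.

Part iii) concerns Theorem 1.2 as stated. That theorem gives some $M<N$ when $s\log(N/\varepsilon)$ is a small multiple of $N$. Part iii) shows that no $M<N$ works once $s\log(1/\varepsilon)>70N\log N$. Hence the product $s\log(1/\varepsilon)$ cannot be replaced by a sum.

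The closest earlier lower bounds known to us concern subsampled Fourier and Walsh matrices: the Dirac comb in [5], Bourgain's argument in the appendix of [8], and [2]. There the missing frequencies span the kernel, and one finds a coset of a subgroup among them. We borrow the idea of searching a random set of frequencies for an additive pattern. In our setting, however, no eigenvalue need vanish, $N$ may be prime, and the kernel vector must have few negative entries rather than small support.

## 2 Proof of Theorem 1.3

Let $\Gamma=\mathbb Z_N\setminus\Theta$ and $\eta=|\Gamma|/N=N^{-\alpha}$. Then $w\in\ker A$ if and only if $Bw$ is supported on $\Gamma$. Moreover,
$$B\chi_\xi=\sigma\sqrt N\,g_\xi\chi_\xi,\qquad g_\xi=\frac1{\sigma\sqrt N}\sum_t(\mu+b_t)\chi_\xi(t).$$
We have $g_{-\xi}=\overline{g_\xi}$, and only $g_0$ depends on $\mu$.

The idea is that $\ker A$ nearly contains $\chi_\xi$ when $|g_\xi|^2$ is somewhat smaller than $\eta$. For $K<1/\alpha$, this happens along an entire progression $\xi,2\xi,\dots,K\xi$. These frequencies carry a trigonometric polynomial that is negative only on a fraction of about $1/(K+1)$ of the circle.

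We first collect the tools. The first is the matrix Chernoff inequality.

**Theorem 2.1 (Special case of Theorem 1.1 of [15]).** *Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $X_i\preceq RI$ and $m_-I\preceq\sum_i\mathbb EX_i\preceq m_+I$. With probability at least $1-2d\,e^{-m_-/(8R)}$,*
$$\tfrac12m_-I\preceq\sum_iX_i\preceq2m_+I.$$

The second is the classical Fejér–Korovkin kernel. We use it to perturb Babenko's extremal polynomial [1], which has degree $K$ and mean zero, and is negative on the smallest possible fraction $1/(K+1)$ of the circle.

**Lemma 2.2.** *Let $K\ge1$ and $\varphi=\pi/(K+1)$. There is a trigonometric polynomial $G$ of degree $K-1$ with $0\le G\le K$, such that $G$ has mean $1$ and $G(x)\cos x$ has mean $\cos\varphi$.*

*Proof.* Put $a_j=\sin(j\varphi)$ and $G(x)=|\sum_{j=1}^Ka_je^{ijx}|^2/\sum_{j=1}^Ka_j^2$. The bound $G\le K$ is Cauchy–Schwarz. Since $a_0=a_{K+1}=0$ and $a_{j-1}+a_{j+1}=2a_j\cos\varphi$, we have $\sum_j a_ja_{j+1}=\cos\varphi\sum_j a_j^2$. ∎

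The next lemma lets us discard a few eigenvalues. As a result, we need no bound on the smallest singular value of $B$.

**Lemma 2.3.** *Let $V,V'\subset\mathbb C^N$ be subspaces such that $V\cap V'$ has codimension at most $d$ in $V'$. Every orthonormal family $(f_i)$ satisfies*
$$\sum_i\operatorname{dist}(f_i,V)^2\le\sum_i\operatorname{dist}(f_i,V')^2+d.$$

*Proof.* Let $\Pi$ project onto the orthogonal complement of $V\cap V'$ in $V'$. Then
$$\operatorname{dist}(f_i,V)^2\le\operatorname{dist}(f_i,V\cap V')^2=\operatorname{dist}(f_i,V')^2+\|\Pi f_i\|_2^2,$$
and $\sum_i\|\Pi f_i\|_2^2\le d$. ∎

To treat discrete generators, we smooth the eigenvalues with band-limited noise, a device that goes back to Esseen. Below, $|\cdot|$ denotes the usual Euclidean norm.

**Lemma 2.4.** *Assume (1) and let $r=\ell^5/\sqrt N$. On an extended probability space there are random variables $\tilde g_\xi$, $\xi\in\mathcal F$, with the following properties.*

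a) *With probability $1-O(1/N)$, we have $|\tilde g_\xi-g_\xi|\le r$ for all $\xi\in\mathcal F$.*

b) *For $m\le3\ell$ distinct $\xi_1,\dots,\xi_m\in\mathcal F$, the vector $(\tilde g_{\xi_i})_i$ has a density $p$ with*
$$\big|\pi^mp(z)-e^{-|z|^2}\big|\le N^{-1/3}\qquad\text{for all }z\in\mathbb C^m.$$

*Proof.* Let $n=\lceil\ell\rceil$, and let $Y$ have density proportional to $\big(\frac{\sin(y/n)}{y/n}\big)^{2n}$. This function is at least $1/2$ on $[-1,1]$ and at most $(n/y)^{2n}$ everywhere. Hence $\mathbb P(|Y|>en)\lesssim N^{-2}$ and $\mathbb EY^2\lesssim\ell^2$. The characteristic function of $Y$ is supported in $[-2,2]$.

Put $a=\ell^3/\sqrt N$ and $\tilde g_\xi=g_\xi+a(Y_\xi+iY_\xi')$, using copies of $Y$ independent of each other and of $b$. A union bound gives a).

For b), identify $\mathbb C^m$ with $\mathbb R^{2m}$. Then $(g_{\xi_i})_i=\sum_t(b_t/\sigma)v_t$ with $v_t=N^{-1/2}(\chi_{\xi_i}(t))_i$. We have $|v_t|^2=m/N$. Orthogonality of the sines and cosines gives $\sum_t\langle\lambda,v_t\rangle^2=|\lambda|^2/2$ for $\lambda\in\mathbb R^{2m}$.

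The characteristic function $\tilde\phi(\lambda)$ of the smoothed vector vanishes unless $|\lambda|\le2\sqrt{2m}/a$. In that range,
$$|\langle\lambda,v_t\rangle|\le|\lambda|\sqrt{m/N}\lesssim\ell^{-2}.$$
For small $u$, (1) gives $\mathbb Ee^{iub_t/\sigma}=\exp(-u^2/2+O(|u|^3))$. So in this range the unsmoothed vector has characteristic function
$$\exp\Big(-\tfrac14|\lambda|^2\big(1+O(|\lambda|\sqrt{m/N})\big)\Big).$$

For $|\lambda|\le\ell$, the noise contributes a factor $1+O(a^2\ell^4)$, and thus $\tilde\phi(\lambda)=e^{-|\lambda|^2/4}(1+O(\ell^4/\sqrt N))$. For $|\lambda|>\ell$, both $|\tilde\phi(\lambda)|$ and $e^{-|\lambda|^2/4}$ are at most $e^{-\ell^2/10}e^{-|\lambda|^2/10}$. Fourier inversion yields
$$\big|\pi^mp(z)-e^{-|z|^2}\big|\le O(\ell^4/\sqrt N)+2(5/2)^me^{-\ell^2/10}\le N^{-1/3}.\qquad∎$$

The last tool is needed only for Part ii). Estimates of this type go back to Bourgain [3] and Talagrand [14]. The proof adapts the entropic descent and coding argument of Burstein, Iosevich and Krause [4] to random sets of small density.

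**Lemma 2.5.** *Let $0<\theta\le e^{-4}$, and let $\Lambda$ contain each $\xi\in\mathcal F$ independently with probability at most $\theta$. With probability at least $1-1/N$, every $w\in\mathbb R^N$ with $\|w\|_1=1$ satisfies*
$$\sum_{\xi\in\Lambda}|\hat w(\xi)|^2\lesssim\sqrt\theta\,\kappa+\frac{\log N}{\log(1/\theta)}\log(2\kappa),\qquad\text{where }\kappa=\|w\|_2^2.$$

*Proof.* For a probability measure $P$ on pairs $(t,\varsigma)\in\mathbb Z_N\times\{\pm1\}$, put $\hat P(\xi)=\mathbb E_P[\varsigma\,\overline{\chi_\xi(t)}]$. Let $Q$ give mass $|w_t|/N$ to $(t,\operatorname{sign}w_t)$, so that $\hat Q=\hat w$. If $P$ is uniform, Jensen's inequality bounds the relative entropy:
$$D(Q\|P)=\frac1N\sum_t|w_t|\log(2|w_t|)\le\log(2\kappa).$$

Let $\mathcal U$ consist of the functions $\pm\varsigma\cos(2\pi\xi t/N)$ and $\pm\varsigma\sin(2\pi\xi t/N)$ with $\xi\in\mathcal F$. Starting from the uniform measure, we run stages $j=1,2,\dots$. In stage $j$, as long as some $u\in\mathcal U$ has $\mathbb E_Qu-\mathbb E_Pu>2^{-j}$, we multiply $P$ by $\exp(2^{-j}u)$ and renormalize. By Hoeffding's lemma, an update changes $D(Q\|P)$ by
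$$-2^{-j}\mathbb E_Qu+\log\mathbb E_P\exp(2^{-j}u)\le-\tfrac12\,4^{-j}.$$
The numbers $d_j$ of updates in the stages therefore satisfy $\sum_j4^{-j}d_j\le2\log(2\kappa)$.

At the end of stage $j$ we have $|\hat P-\hat w|\le2\cdot2^{-j}$ on $\mathcal F$. For this $P$, put $T_j=\{\xi\in\mathcal F:|\hat P(\xi)|\ge3\cdot2^{-j}\}$. Then
$$\{\xi\in\mathcal F:|\hat w(\xi)|\ge5\cdot2^{-j}\}\subset T_j\subset\{\xi\in\mathcal F:|\hat w(\xi)|\ge2^{-j}\}.\tag{4}$$
Record each update, and mark the end of each stage with a stop symbol. Then $T_j$ is determined, with no other reference to $w$, by a word of length $n_j=j+d_1+\dots+d_j$ over at most $3N$ letters.

For a fixed set $T$ and $v>\sqrt\theta|T|$, Chernoff's bound gives
$$\mathbb P(|\Lambda\cap T|\ge v)\le(e\theta|T|/v)^v\le\theta^{v/4}.$$
For the set determined by a word of length $n$, take $v=\sqrt\theta|T|+12n\ell/\log(1/\theta)$. The probability is then at most $N^{-3n}$. Since $\sum_{n\ge1}(3N)^nN^{-3n}\le1/N$, with probability at least $1-1/N$ we have
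$$|\Lambda\cap T_j|\le\sqrt\theta\,|T_j|+\frac{12\,n_j\ell}{\log(1/\theta)}\qquad\text{for all }w\text{ and }j.$$

Finally, $|\hat w|\le1$ and (4) give
$$\sum_{\xi\in\Lambda}|\hat w(\xi)|^2\le100\sum_j4^{-j}|\Lambda\cap T_j|,\qquad\sum_j4^{-j}|T_j|\le\tfrac43\kappa.$$
As $\kappa\ge1$, we also have $\sum_j4^{-j}n_j\lesssim\log(2\kappa)$. This proves the lemma. ∎

*Proof of Theorem 1.3.* We begin with **Part i)**. Put $\tau=\eta\ell^{-12}$, and let $K\ge0$ be the largest integer with
$$\tau^K\ge\ell^{22}/N.$$
If $K=0$, the right side of (3) exceeds $N$. In that case we apply Proposition 1.1 i) to any nonzero kernel vector or its negative.

So assume $K\ge1$. Then $K\le\ell$, $\sqrt\tau>2r$ and $\eta N\ge\ell^{34}$. The maximality of $K$ and the inequality $\log(1/\tau)\le\ell-22\log\ell$ give
$$\frac1{K+1}<\frac{\log(1/\tau)}{\ell-22\log\ell}\le\frac{\log(1/\tau)+22\log\ell}{\ell}=\alpha+34\,\frac{\log\ell}{\ell}.\tag{5}$$

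**Progressions of small eigenvalues:**

Let $J=\lfloor N/(2K+2)\rfloor$. Let $I$ be the set of integers $\xi$ with $J<\xi<J+J/K$ whose order in $\mathbb Z_N$ is at least $\ell$. At most $\ell^2$ elements have smaller order, so $|I|\gtrsim N/\ell^2$.

For $\xi\in I$ and $1\le j\le K$ we have $jJ<j\xi<(j+1)J\le N/2$. All these multiples are therefore distinct elements of $\mathcal F$, and the sets
$$R_\xi=\{j\xi:0<|j|\le K\},\qquad\xi\in I,$$
are disjoint.

Call $\xi\in I$ *good* if $\tau\le|\tilde g_{j\xi}|^2\le2\tau$ for $j=1,\dots,K$. The annulus in this condition has area $\pi\tau$, and $K\tau\le\ell^{-11}$. By Lemma 2.4 b), a given $\xi$ is good with probability $\tau^K(1+O(1/\ell))$. Two distinct elements are both good with probability $\tau^{2K}(1+O(1/\ell))$. Put
$$L=|I|\tau^K\gtrsim\ell^{20}.$$
The number of good elements has mean $L(1+O(1/\ell))$ and variance $O(L+L^2/\ell)$. By Chebyshev's inequality, with probability $1-O(1/\ell)$,
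$$\#\{\xi\in I:\xi\text{ is good}\}\ge L/2.\tag{6}$$

**Removal of the exceptional eigenvalues:**

Set $\tilde g_{-\zeta}=\overline{\tilde g_\zeta}$. Let $Z$ consist of the real frequencies and all other $\zeta$ with $|\tilde g_\zeta|\le2r$. Lemma 2.4 b) gives $\mathbb E|Z|\lesssim Nr^2=\ell^{10}$. Hence, with probability $1-O(1/\ell)$,
$$|Z|\le\ell^{11}.\tag{7}$$

Let $H$ be the circulant matrix with eigenvalues $h_\zeta=1$ for $\zeta\in Z$ and $h_\zeta=g_\zeta$ otherwise. Put $\omega_\zeta=1$ for $\zeta\in Z$ and $\omega_\zeta=4/|\tilde g_\zeta|^2$ otherwise. On the event of Lemma 2.4 a), $H$ is invertible and
$$|h_\zeta|^{-2}\le\omega_\zeta\ \text{ for all }\zeta,\qquad \tau/4\le|h_\nu|^2\le8\tau\ \text{ for }\nu\in R_\xi\text{ with }\xi\text{ good}.\tag{8}$$

Define
$$V=\{w\in\mathbb C^N:Aw=0,\ \hat w(0)=0\},\qquad V'=\{w\in\mathbb C^N:\operatorname{supp}Hw\subset\Gamma\}.$$
Every $w\in V'$ with $\hat w=0$ on $Z$ lies in $V$. So $V\cap V'$ has codimension at most $|Z|$ in $V'$.

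**Estimation of the distance to the kernel:**

Let $\gamma=\eta^{-1}\widehat{\mathbb 1_\Gamma}$. Then $\gamma(0)=1$ and $\sum_\zeta|\gamma(\zeta)|^2=1/\eta$. When $H$ is invertible, $V'$ contains, for every $\nu$, the vector
$$h_\nu H^{-1}(\eta^{-1}\mathbb 1_\Gamma\chi_\nu)=\chi_\nu+\sum_{\zeta\ne\nu}\gamma(\zeta-\nu)\frac{h_\nu}{h_\zeta}\chi_\zeta.$$
Under (8), every good $\xi$ therefore satisfies $\sum_{\nu\in R_\xi}\operatorname{dist}(\chi_\nu,V')^2\le D_\xi$, where
$$D_\xi=8\tau\sum_{\nu\in R_\xi}\sum_{\zeta\notin R_\xi}|\gamma(\zeta-\nu)|^2\omega_\zeta+32\sum_{\substack{\nu,\zeta\in R_\xi\\ \nu\ne\zeta}}|\gamma(\zeta-\nu)|^2.$$

We bound the two terms in unconditional expectation. For the first, let $\zeta\notin R_\xi$. Lemma 2.4 b) with $m=K+1$ gives
$$\mathbb E\big[\mathbb 1_{\{\xi\text{ good}\}}\,\omega_\zeta\big]\lesssim\tau^K\Big(1+\int_{2r}^1\frac{du}u\Big)\lesssim\ell\,\tau^K.$$
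For a real frequency $\zeta$ the same bound holds because $\omega_\zeta=1$.

For the second term, fix $n$ with $0<|n|\le2K$. The residues $n\xi$, $\xi\in I$, are distinct, so $\sum_{\xi\in I}|\gamma(n\xi)|^2\le1/\eta$. Altogether,
$$\mathbb E\sum_{\xi\text{ good}}D_\xi\lesssim L\Big(\frac{K\ell\tau}{\eta}+\frac{K^2}{\eta|I|}\Big)\lesssim L\,\ell^{-10}.$$
By Markov's inequality, with probability $1-O(1/\ell)$,
$$\sum_{\xi\text{ good}}D_\xi\le L\,\ell^{-9}.\tag{9}$$

From now on assume (6)–(9). We apply Lemma 2.3 to all characters $\chi_\nu$ with $\nu\in R_\xi$ and $\xi$ good, and average over the good $\xi$. This yields one $\xi\in I$ with
$$\sum_{\nu\in R_\xi}\operatorname{dist}(\chi_\nu,V)^2\le\frac{L\ell^{-9}+\ell^{11}}{L/2}\lesssim\ell^{-9}.\tag{10}$$

**Construction of the signal:**

Take $G$ and $\varphi$ from Lemma 2.2. Put $\psi=(1+1/\ell)\varphi$ and $\delta=\cos\varphi-\cos\psi$, so that $\delta\gtrsim\varphi^2/\ell\gtrsim\ell^{-3}$. The polynomial
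$$F(x)=G(x)(\cos\psi-\cos x)+\delta$$
has degree at most $K$ and mean zero. It satisfies $|F|\le4\ell$ everywhere, and $F\ge\delta$ outside the arc $(-\psi,\psi)$.

Let $f_t=F(2\pi\xi t/N)$, so that $\hat f$ is supported on $R_\xi$. Let $w$ be the orthogonal projection of $f$ onto $V$. It is real, since $V$ is invariant under complex conjugation. By (10) and Cauchy–Schwarz, $\|f-w\|_2^2\lesssim\ell^{-7}$. Hence $|f_t-w_t|\ge\delta$ for only $O(N/\ell)$ indices $t$.

The angles $2\pi\xi t/N$ are distributed uniformly over at least $\ell$ equally spaced points of the circle. The fraction of them lying in $(-\psi,\psi)$ is thus at most $\psi/\pi+1/\ell$. It follows that
$$\#\{t:w_t\le0\}\le\Big(\frac1{K+1}+O(1/\ell)\Big)N.$$
In particular $w\ne0$. Also $Aw=0$ and $\sum_tw_t=0$. Proposition 1.1 i) and (5) now prove Part i).

We turn to **Part ii)**. For Gaussian $b$, the variables $g_\xi$ with $0\le\xi\le N/2$ are independent. On $\mathcal F$ they are standard complex Gaussians, and at the real frequencies they are real Gaussians of variance one. By assumption $\eta\le\ell^{-4}$.

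**Location of the spectrum of a kernel vector:**

A real vector $z$ supported on $\Gamma$ satisfies $|\hat z(\xi)|^2\le\eta\|z\|_2^2$ for all $\xi$. Hence
$$(1-2\eta)\|z\|_2^2\le\sum_{\xi\in\mathcal F}2|\hat z(\xi)|^2\le\|z\|_2^2.$$
For $\vartheta\in\{\eta^{1/2},\eta^{1/72}\}$, consider on these vectors the quadratic form
$$q_\vartheta(z)=\sum_{\xi\in\mathcal F}\frac{\mathbb 1_{\{|g_\xi|^2>\vartheta\}}}{|g_\xi|^2}\,2|\hat z(\xi)|^2.$$
Its summands are independent, and each is at most $(2\eta/\vartheta)\|z\|_2^2\le2\ell^{-2}\|z\|_2^2$. The random coefficients have mean $\int_\vartheta^\infty e^{-x}\,dx/x=\log(1/\vartheta)+O(1)$. By Theorem 2.1, with probability $1-O(1/N)$, for both values of $\vartheta$ and all such $z$,
$$\tfrac13\log(1/\vartheta)\|z\|_2^2\le q_\vartheta(z)\le3\log(1/\vartheta)\|z\|_2^2.$$
With probability $1-O(\eta^{1/4})=1-O(1/\ell)$, we also have $|g_\xi|\ge\eta^{1/4}$ at the real frequencies.

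Assume these events. Put $\theta=\eta^{1/72}$ and $\Lambda=\{\xi\in\mathcal F:|g_\xi|^2\le\theta\}$. Let $w\in\ker A$ with $\|w\|_1=1$, and write $\kappa=\|w\|_2^2$. The vector $z=Bw/(\sigma\sqrt N)$ is supported on $\Gamma$ and has $\hat z(\xi)=g_\xi\hat w(\xi)$. Therefore
$$\kappa\ge q_{\sqrt\eta}(z)\ge\tfrac16\log(1/\eta)\|z\|_2^2,$$
and
$$\sum_{\xi\in\mathcal F\setminus\Lambda}2|\hat w(\xi)|^2=q_\theta(z)\le\tfrac1{24}\log(1/\eta)\|z\|_2^2\le\frac\kappa4.$$
At the real frequencies,
$$|\hat w(\xi)|\le\eta^{1/4}\|z\|_2\le\sqrt\kappa/\ell.\tag{11}$$
Parseval's identity now gives $\sum_{\xi\in\Lambda}|\hat w(\xi)|^2\ge\kappa/4$.

**Estimation of the number of negative entries:**

Each $\xi\in\mathcal F$ lies in $\Lambda$ independently with probability at most $\theta$. On the event of Lemma 2.5,
$$\kappa\lesssim\sqrt\theta\,\kappa+\alpha^{-1}\log(2\kappa).$$
Since $\theta\le\ell^{-1/18}$, the first term can be absorbed. We conclude that $\kappa\lesssim\alpha^{-1}\log(e/\alpha)$.

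As $\alpha\ge1/\ell$, this implies $\kappa\lesssim\ell\log\ell$, so (11) gives $|\hat w(0)|\le1/2$. If $w$ has $k$ negative entries, its negative part $w_-$ satisfies
$$\frac14\le\frac{1-\hat w(0)}2=\|w_-\|_1\le\sqrt{k\kappa/N}.$$
Hence $k\ge N/(16\kappa)\gtrsim N\alpha/\log(e/\alpha)$. Proposition 1.1 ii) proves Part ii).

It remains to show **Part iii)**. Let $S=\{1,\dots,s\}$, $\psi=\pi s/N$ and $K=\lceil2N/s\rceil-1$. Then $1\le K<2N/s\le N/2$ and $\varphi=\pi/(K+1)\le\psi/2\le\pi/4$. With $G$ from Lemma 2.2, put
$$F(x)=\big(G(x)\cos\psi+\cos\varphi-\cos\psi\big)(\cos\psi-\cos x).$$
This polynomial has degree at most $K$ and mean zero. Its first factor is at least $\cos\varphi-\cos\psi\gtrsim N^{-2}$.

Let $f_t=F(x_t)$ with $x_t=2\pi(t-\frac{s+1}2)/N$. The angle $x_t$ lies in the arc $(-\psi,\psi)$ exactly when $t\in S$, and it always has distance at least $\pi/N$ from $\pm\psi$. So $f$ is negative on $S$ and positive elsewhere, with $N^{-4}\lesssim|f_t|\le2N$. Moreover, $\hat f$ is supported on $0<|\xi|\le K$.

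Pick $t_0\in\Gamma$ and define a real vector $w$ by $\hat w(\xi)=\overline{\chi_\xi(t_0)}/g_\xi$. Then $Bw$ is supported on $\{t_0\}$, so $w\in\ker A$. The coefficients $\hat w(\xi)$ with $0\le\xi\le N/2$ are independent, and for $\xi\in\mathcal F$ they have density $\pi^{-1}|y|^{-4}e^{-1/|y|^2}$. Put $\varsigma=-\operatorname{sign}\hat w(0)$ and consider the event
$$|\varsigma\hat w(\xi)-N^7\hat f(\xi)|\le N\qquad\text{for all }0\le\xi\le N/2.\tag{12}$$

For $\xi\notin\{1,\dots,K\}$, the condition reads $|g_\xi|\ge1/N$. These conditions hold simultaneously with probability $1-O(1/N)$.

For $1\le\xi\le K$ and given $\varsigma$, the condition describes a disc. This disc contains a set of area one on which $1\le|y|\le3N^8$, so it has probability at least $N^{-33}$. Thus (12) has probability at least $\frac12N^{-33K}\ge N^{-70N/s}$.

On this event $\|\varsigma w-N^7f\|_\infty\le N^2$, while $N^7|f_t|\gtrsim N^3$ for all $t$. So $\varsigma w$ is negative on $S$, positive off $S$, and has nonpositive sum. Proposition 1.1 i) completes the proof. ∎

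**Remark 2.6.** Keiper [10, Section 4] asks whether the kernel of a partial circulant matrix is orthant symmetric. For Gaussian $b$, large $N$ and $0.6N\le M<N$, it is not, whatever $\Theta$ and $\mu$ are. Indeed, a subspace of dimension $N-M$ meets at most $2\sum_{j<N-M}\binom{N-1}j$ open orthants [6]. Under orthant symmetry, each open orthant would therefore be met with exponentially small probability. The proof of Part iii) with $s=\lfloor N/2\rfloor$ exhibits one that is met with probability at least $N^{-O(1)}$.

## 3 Outlook and Future Work

We have shown that uniform box-constrained recovery of binary signals with $\rho N$ ones allows at most $N^{1-\rho+o(1)}$ rows of a biased random circulant matrix to be dropped. For Gaussian generators and small $\rho$, dropping any prescribed $N^{1-C'\rho\log(1/\rho)}$ rows is harmless with high probability.

These statements are asymptotic, and we have not optimized the constants $35$ and $70$. They do not conflict with the experiments in [10], where $N=500$ and the signal is drawn at random, independently of the matrix.

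The main remaining question is whether the factor $\log(e/\alpha)$ in Part ii) can be removed. One may even ask whether the uniform sparsity threshold is asymptotic to $\alpha N$ when first $N\to\infty$ and then $\alpha\to0$. By Babenko's theorem, no better choice of polynomial on the progression $\xi,\dots,K\xi$ improves the constant in Part i), but other frequency patterns might.

We have proved Parts ii) and iii) only for Gaussian generators, whose eigenvalues are independent. All three parts rely on the diagonalization of circulant matrices, so they do not cover the Toeplitz matrices of [10].
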